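\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{sassum}{Standing Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\n}[1]{\lVert #1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of generalized Nash equilibrium learning\\
via extremum seeking with non-resonant perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Krila\v{s}evi\'c and Grammatico that
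extremum seeking steers exponentially stable nonlinear agents arbitrarily close
to the variational generalized Nash equilibrium of a strongly monotone game.
That theorem leaves the perturbation signals unspecified. First, we prove it
when they are small, fast sinusoids with rationally independent frequencies,
tuned together with the gains. The decision and parameter sets are compact and
convex, and the game has a strictly feasible interior point. The proof is a
chain of first-order estimates, based on one projection inequality and one
averaging lemma, and it yields persistence of excitation instead of assuming
it. Second, we show that some choice of perturbation is unavoidable: for
arbitrary persistently exciting perturbations, the statement is false, whatever
the gains.
\end{abstract}

\section{Introduction}

Power grids, vehicle fleets and robot teams are often modelled as games in
which selfish agents share limited resources. The natural operating point of
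such a system is a generalized Nash equilibrium (GNE) \cite{FK}. Reaching it is
particularly hard when each agent is a dynamical system that knows neither its
model nor its cost function, and can only measure the cost that it currently
incurs.

\medskip\noindent\emph{Literature review:}
Extremum seeking recovers gradients from cost measurements by perturbing the
input. Its classical analysis rests on averaging and time-scale separation
\cite{KW,TNM}, also when the gradient comes from a parameter estimator
\cite{NMM}. In games, the agents are given non-resonant frequencies
\cite{FKB}. Krila\v{s}evi\'c and Grammatico \cite{KG} treat coupling
constraints by combining a projected primal-dual flow with the estimator of
\cite{AG,GD}. Their main result \cite[Thm.~3]{KG} asserts semi-global practical
convergence for dynamical agents under persistence of excitation (PE). Its
proof imports a Lyapunov inequality from \cite{GD}, bounds Dini derivatives of
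the input velocity, and balances ten coefficients in the derivative of a
composite Lyapunov function. Later work, e.g.\ \cite{KG2,TK}, studies different
algorithms, and we know of no other proof for this one. All our statements
about \cite{KG} refer to the preprint of July 2020.

\medskip\noindent\emph{Contribution:}
We keep the algorithm of \cite{KG} and its conclusion. We also keep its model
assumptions, read as explained in Remark~\ref{rem:reading}.
\begin{itemize}
\item We prove the main result of \cite{KG}, and its static version, for
suitably tuned sinusoidal perturbations with rationally independent frequencies
(Theorems~\ref{thm:static} and~\ref{thm:dynamic}). The plant, the estimator,
the decisions and the multiplier are treated one after the other. No composite
Lyapunov function is needed, and neither the measured cost nor the input
velocity is differentiated. We obtain PE and practical convergence of the
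multiplier as by-products.
\item We do not prove the result for every persistently exciting perturbation,
because in that generality it is false (Proposition~\ref{prop:counter}).
\end{itemize}
We also give a brief proof of the gradient-based result of \cite{KG}
(Theorem~\ref{thm:full}), which our other proofs do not use.

Several of our tools are borrowed. Filtered regression is standard in adaptive
control \cite{IS}. Moving a comparison point into the interior to make room for
a perturbation is a device from zero-order optimization \cite{FKM,CPL}. Letting
the multiplier move more slowly than the decisions is the idea of Uzawa's
method \cite{AHU}. Appendix~\ref{app:A} combines the metric of \cite{HY,YP}
with a Fej\'er monotonicity argument as in \cite{AA,BC}.

\medskip\noindent\emph{Notation:}
We write $u=\col(u_1,\dots,u_N)$ for stacked vectors, and $u_{-i}$ when block
$i$ is omitted. The norm $\n{\cdot}$ is the Euclidean or the induced one. For a
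closed convex set $C$, $\proj_C$ is the projection onto $C$, $\Pi_C(x,y)$ is
the projection of $y$ onto the tangent cone of $C$ at $x\in C$, and
$\dist(\cdot,C)$ is the distance to $C$. Solutions are locally absolutely
continuous, and differential relations hold almost everywhere.

\section{Multi-agent dynamical systems}

Each agent $i\in\I\coloneqq\{1,\dots,N\}$ has a state $x_i\in\mathcal X_i$, a
decision $u_i\in\Omega_i\subset\R^{m_i}$ and a measured cost $y_i$:
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x).
\end{equation}
Let $\pi_i(u_i)$ be the steady state under the constant input $u_i$, and let
$\pi(u)\coloneqq\col((\pi_i(u_i))_{i\in\I})$. Agent $i$ minimizes
$J_i(u)\coloneqq h_i(\pi(u))$ over $u_i$, subject to
\[
u\in\mathcal U\coloneqq\{u\in\Omega\mid Au\le b\},\qquad
\Omega\coloneqq\Omega_1\times\dots\times\Omega_N\subset\R^m,\qquad
A\in\R^{q\times m}.
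\]
The pseudo-gradient is $F(u)\coloneqq\col((\nabla_{u_i}J_i(u))_{i\in\I})$.

\begin{sassum}[Regularity]
Each $\Omega_i$ is compact and convex, and some interior point $u^{\rm s}$ of
$\Omega$ satisfies $Au^{\rm s}<b$.
\end{sassum}

\begin{sassum}[Strong monotonicity]
Each $J_i$ has a Lipschitz gradient near $\Omega$. On $\Omega$, the map $F$ is
$L$-Lipschitz and $(u-v)^\top(F(u)-F(v))\ge\mu\n{u-v}^2$, with $\mu>0$.
\end{sassum}

A continuous, strongly monotone variational inequality on a non-empty compact
convex set has exactly one solution \cite[Ch.~2]{FP}. Hence there is a unique
$u^*\in\mathcal U$ with $F(u^*)^\top(v-u^*)\ge0$ for all $v\in\mathcal U$. It
is called the variational GNE (v-GNE). By Slater's condition, the solutions
$(u,\lambda)\in\mathcal U\times\R^q_{\ge0}$ of the KKT conditions
\begin{equation}\label{eq:kkt}
(F(u)+A^\top\lambda)^\top(v-u)\ge0\quad\forall v\in\Omega,\qquad
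\lambda^\top(Au-b)=0
\end{equation}
form a non-empty closed convex set $\{u^*\}\times\Lambda$. The set $\Lambda$ is
compact, because $v=u^{\rm s}$ gives
$\lambda^\top(b-Au^{\rm s})\le F(u^*)^\top(u^{\rm s}-u^*)$.

For dynamical agents, we need the following stability property.

\begin{assum}[Stable dynamics]\label{as:plant}
The maps $f_i,h_i,\pi_i$ are locally Lipschitz, and $\mathcal X_i$ is compact
and forward invariant under inputs in $\Omega_i$. There are constants
$\underline\alpha_i,\overline\alpha_i,\kappa_i>0$ and a function
$V_i(z_i,u_i)$, whose partial derivatives are Lipschitz and vanish at $z_i=0$,
such that
\[
\underline\alpha_i\n{z_i}^2\le V_i(z_i,u_i)\le\overline\alpha_i\n{z_i}^2,\qquad
\nabla_{z_i}V_i(z_i,u_i)^\top f_i(x_i,u_i)\le-\kappa_i\n{z_i}^2
\]
for all $x_i\in\mathcal X_i$ and $u_i\in\Omega_i$, where $z_i=x_i-\pi_i(u_i)$.
\end{assum}

\section{Generalized Nash equilibrium seeking for static agents}

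In this section the agents are static: $x_i=u_i$, so that $y_i=J_i(u)$.

\subsection{Gradient-based case}

With positive step sizes $\gamma_0$ and
$\Gamma\coloneqq\diag((\gamma_iI_{m_i})_{i\in\I})$, the flow of \cite{KG} is
\begin{align}
\dot u&=-u+\proj_\Omega\big(u-\Gamma(F(u)+A^\top\lambda)\big),\label{eq:full}\\
\dot\lambda&=-\lambda+\proj_{\R^q_{\ge0}}\big(\lambda+\gamma_0(Au-b+2A\dot u)\big).
\label{eq:dual}
\end{align}
If $\dot w+w$ stays in a closed convex set $C$, then
$w(t)\in e^{-t}w(0)+(1-e^{-t})C$. Thus, for $u(0)\in\Omega$ and regardless of
the arguments of the projections,
\begin{equation}\label{eq:inv}
u(t)\in\Omega,\qquad\n{\dot u(t)}\le\operatorname{diam}\Omega,\qquad
\dist(\lambda(t),\R^q_{\ge0})\le e^{-t}\n{\lambda(0)}.
\end{equation}

\begin{thm}[v-GNE seeking]\label{thm:full}
Let the Standing Assumptions hold, and let $1/\gamma_i>\n A+L^2/(4\mu)$ for
$i=0,\dots,N$. Then every solution to \eqref{eq:full}--\eqref{eq:dual} with
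$u(0)\in\Omega$ converges to a point of $\{u^*\}\times\Lambda$.
\end{thm}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\subsection{Data-driven case}

Along a trajectory, $\frac{d}{dt}J_i(u)=[1,\dot u_i^\top]\,\theta_i(u,\dot u)$,
where
\[
\theta_i(u,v)\coloneqq\col\big(\nabla_{u_{-i}}J_i(u)^\top v_{-i},\
\nabla_{u_i}J_i(u)\big).
\]
In \cite{KG}, agent $i$ computes an estimate
$\hat\theta_i=\col(\hat\theta_i^0,\hat\theta_i^1)$ of this vector from
$e_i\coloneqq y_i-\hat l_i$, with positive gains $K_i,\rho_i,\sigma_i$:
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat l}_i&=[1,\dot u_i^\top]\hat\theta_i+K_ie_i+c_i^\top\dot{\hat\theta}_i,
&\dot c_i&=-K_ic_i+\col(1,\dot u_i),\\
\dot\Sigma_i&=c_ic_i^\top-\rho_i\Sigma_i+\sigma_iI,
&\dot{\hat\eta}_i&=-K_i\hat\eta_i,\\
\dot{\hat\theta}_i&=\Pi_{\Theta_i}\big(\hat\theta_i,\
\Sigma_i^{-1}(c_i(e_i-\hat\eta_i)-\sigma_i\hat\theta_i)\big).
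\end{aligned}
\end{equation}
The vector $\hat\theta^1\coloneqq\col((\hat\theta^1_i)_{i\in\I})$ then replaces
$F(u)$ in \eqref{eq:full}, and a perturbation $d$ is added:
\begin{equation}\label{eq:primal}
\dot u=-u+\proj_\Omega\big(u-\Gamma(\hat\theta^1+A^\top\lambda)+d\big).
\end{equation}
We call an initial state \emph{admissible} if $u\in\Omega$,
$\hat\theta_i\in\Theta_i$, $\Sigma_i=\Sigma_i^\top\succ0$ and, for dynamical
agents, $x_i\in\mathcal X_i$. The other variables are free.

\begin{assum}[Estimator design]\label{as:design}
Each $\Theta_i$ is compact and convex, and contains $\theta_i(u,v)$ for all
$u\in\Omega$ and $v\in\Omega-u$. The perturbation is
\begin{equation}\label{eq:dither}
d(t)=a\col(\sin(k\varpi_1t),\dots,\sin(k\varpi_mt)),
\end{equation}
where $a,k>0$ are tunable, and $\varpi_1,\dots,\varpi_m>0$ are fixed and
linearly independent over $\mathbb Q$.
\end{assum}

Frequencies drawn independently and uniformly from an interval have this
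property almost surely. In place of \eqref{eq:dither}, \cite{KG} assumes PE:
for some $\alpha_i,T_i>0$,
\begin{equation}\label{eq:pe}
\int_t^{t+T_i}c_ic_i^\top\,d\tau\succeq\alpha_iI
\qquad\text{for all }t>0,\ i\in\I.
\end{equation}

We give all agents the step size $\gamma_i=\gamma$, and we measure the
separation of the time scales by
\begin{equation}\label{eq:delta}
\delta\coloneqq\max_{i\in\I}\ \max\Big\{\gamma,\ \frac1{\rho_i},\
\frac{\rho_i}k,\ \frac k{K_i},\ \sigma_iK_i^2,\ \epsilon K_i\Big\}.
\end{equation}
Here $\epsilon$ is the plant time constant of Section~\ref{sec:dyn}, and
$\epsilon=0$ for static agents. Any $\delta\in(0,1]$ is attained, for example by
$(\gamma,\rho_i,k,K_i,\sigma_i)=(\delta,\delta^{-1},\delta^{-2},\delta^{-3},\delta^7)$
and $\epsilon\le\delta^4$. Moreover, if $\delta\le1$, then all of
$1/K_i,1/\rho_i,\sigma_i,\gamma_i,\epsilon$ are at most $\delta$. These, with
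$\gamma_0$, are the parameters that \cite{KG} takes small.

The phrase ``for $a$, $\delta$, $\gamma_0$ small enough, in this order'' means
that the threshold for $\delta$ may depend on $a$, and the threshold for
$\gamma_0$ on $a$ and on the parameters in \eqref{eq:delta}.

\begin{thm}[v-GNE static learning]\label{thm:static}
Let the Standing Assumptions and Assumption~\ref{as:design} hold, with static
agents. Fix a compact set $\mathcal K$ of admissible initial states and
$\varepsilon>0$. Then, for $a$, $\delta$, $\gamma_0$ small enough, in this
order, every solution to \eqref{eq:dual}, \eqref{eq:est}, \eqref{eq:primal}
that starts in $\mathcal K$ satisfies \eqref{eq:pe} and, for all large $t$,
\[
\n{u(t)-u^*}\le\varepsilon,\qquad\dist(\lambda(t),\Lambda)\le\varepsilon.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\section{Generalized Nash equilibrium learning for dynamical agents}
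\label{sec:dyn}

The same controller now receives the outputs of the plant
\begin{equation}\label{eq:fast}
\epsilon\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x),\qquad i\in\I,
\end{equation}
with $\epsilon>0$. Our main result is \cite[Thm.~3]{KG}, with the perturbation
counted among the design choices.

\begin{thm}[v-GNE dynamic learning]\label{thm:dynamic}
Let the Standing Assumptions and Assumptions~\ref{as:plant}
and~\ref{as:design} hold. Fix a compact set $\mathcal K$ of admissible initial
states and $\varepsilon>0$. Then, for $a$, $\delta$, $\gamma_0$ small enough,
in this order, every solution to \eqref{eq:dual}, \eqref{eq:est},
\eqref{eq:primal}, \eqref{eq:fast} that starts in $\mathcal K$ satisfies
\eqref{eq:pe} and, for all large $t$,
\[
\n{x(t)-\pi(u(t))}\le\varepsilon,\qquad\n{u(t)-u^*}\le\varepsilon,\qquad
\dist(\lambda(t),\Lambda)\le\varepsilon.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

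\begin{rem}\label{rem:reading}
Apart from \eqref{eq:dither}, our hypotheses make those of \cite{KG} explicit,
as follows.
\begin{itemize}
\item In \cite{KG}, each $J_i$ is Lipschitz, so $F$ is bounded as well as
strongly monotone. This is impossible on $\R^m$. On $\Omega$, it forces
$\Omega$ to be bounded.
\item PE forces $\Omega_i$ to have interior points. Otherwise
$v^\top\dot u_i\equiv0$ for some $v\ne0$, and $[0,v^\top]c_i\to0$. We read
Slater's condition with strict inequalities.
\item The set $\Theta_i$ is described in \cite{KG} as that of the possible
values of $\theta_i$. These are bounded, and we allow any compact convex set
that contains them.
\item Bounds on the gradients of $\pi$ and $h$ are used in \cite[App.~C]{KG}.
We read the Lyapunov assumption as holding on $\Omega_i$, the set in which the
input evolves.
\end{itemize}
\end{rem}

\section{Illustrative example}

Consider two scalar agents with $\Omega_i=\mathcal X_i=[-3,3]$, the constraint
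$u_1+u_2\le30$, and
\[
f_i(x_i,u_i)=u_i-x_i,\qquad h_1(x)=-h_2(x)=\tfrac12(x_1^2-x_2^2).
\]
The Standing Assumptions and Assumption~\ref{as:plant} hold, with $\pi(u)=u$,
$V_i=z_i^2$, $F(u)=u$ and $u^*=0$. Let $\Theta_i$ be as in
Assumption~\ref{as:design}, so that $0\in\Theta_i$. Since $|u_i|\le3$ and
$|\dot u_i|\le6$, we have $Au+2A\dot u\le b$. Hence $\lambda(0)=0$ implies
$\lambda\equiv0$.

\begin{prop}[PE is not sufficient]\label{prop:counter}
In this game, let $d_1=d_2=a\sin(kt)$, with $0<a\le\frac12$ and $k\ge1$. Start
from $x_i=u_i=1$, with $\lambda,\hat l_i,\hat\eta_i,\hat\theta_i$ equal to
zero. Then, for all positive $K_i,\rho_i,\sigma_i,\gamma_i,\gamma_0,\epsilon$,
the solution satisfies \eqref{eq:pe}, but $\n{u(t)-u^*}\ge\sqrt2$ for all $t$.
The same holds for static agents.
\end{prop}
\begin{proof}
Both costs vanish when $x_1=x_2$. By substitution, the solution is therefore
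$u_1=u_2=1+\frac ak(1-\cos kt)\in[1,2]$ and $x_1=x_2$, with
$\lambda,y_i,\hat l_i,\hat\eta_i,\hat\theta_i$ identically zero. The first
entry of $c_i$ tends to $1/K_i$, and the second approaches a non-zero sinusoid.
This gives \eqref{eq:pe}.
\end{proof}

Thus \cite[Thms.~2 and~3]{KG} fail for general perturbations, even for
arbitrarily small and fast ones. One gap in their proofs is the constant $k_4$.
It is taken small to suppress the term $\frac{k_4}2\n d^2$, although
$\frac1{2k_4}$ must be small as well.

\begin{rem}
The perturbation must also depend on $\varepsilon$. In the same game, fix $d$
as in \eqref{eq:dither} with $a\le\frac12$, and let $\lambda(0)=0$. Suppose
that $\n u\le\varepsilon\le1$ for large $t$. For small $\gamma_1$, the
projection is then inactive and $\dot u_1=d_1+O(\gamma_1)$. Integration over
half a period gives $\varepsilon\ge a/(k\varpi_1)-O(\gamma_1)$.
\end{rem}

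\section{Conclusion}

For strongly monotone games with compact constraint and parameter sets, a
strictly feasible interior point and exponentially stable agents, the scheme of
\cite{KG} learns the v-GNE to any accuracy if the perturbations are small, fast
and non-resonant and the time scales are separated. Each layer of the scheme
then tracks a target set by the slower ones. Persistence of excitation alone is
not enough, since each agent must also distinguish its own perturbation from
those of the others.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:full}}\label{app:A}

Let $\omega=\col(u,\lambda)$, $\col(u^+,\lambda^+)=\omega+\dot\omega$, and
$\omega^*=\col(u^*,\lambda^*)$ with $\lambda^*\in\Lambda$. We add the
variational inequalities of the projections, divided blockwise by the step
sizes, to those in \eqref{eq:kkt}:
\begin{align*}
\big(\Gamma^{-1}\dot u+F(u)-F(u^*)+A^\top(\lambda-\lambda^*)\big)^\top(u^+-u^*)&\le0,\\
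\big(\gamma_0^{-1}\dot\lambda-A(u^+-u^*)-A\dot u\big)^\top(\lambda^+-\lambda^*)&\le0.
\end{align*}
Substitute $\lambda=\lambda^+-\dot\lambda$ and sum. The terms
$(\lambda^+-\lambda^*)^\top A(u^+-u^*)$ cancel. With
$\Phi\coloneqq\left[\begin{smallmatrix}\Gamma^{-1}&-A^\top\\
-A&\gamma_0^{-1}I\end{smallmatrix}\right]$, we obtain
\[
\dot\omega^\top\Phi(\omega+\dot\omega-\omega^*)
\le-\mu\n{u-u^*}^2+L\n{u-u^*}\n{\dot u}\le\tfrac{L^2}{4\mu}\n{\dot\omega}^2.
\]
The step-size condition gives $\Phi\succ\frac{L^2}{4\mu}I$. Hence
$(\omega-\omega^*)^\top\Phi(\omega-\omega^*)$ is non-increasing, and
$\int_0^\infty\n{\dot\omega}^2dt<\infty$. Along some sequence $t_j\to\infty$,
we thus have $\dot\omega(t_j)\to0$ and $\omega(t_j)\to\bar\omega$. By
continuity, $\bar\omega$ is an equilibrium, that is, a solution of
\eqref{eq:kkt}. Monotonicity with $\omega^*=\bar\omega$ now gives
$\omega(t)\to\bar\omega$.\hfill$\blacksquare$

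\section{Proof of Theorem~\ref{thm:static}}\label{app:B}

\emph{Outline of the proof:} While $\lambda$ stays bounded, we show in turn
that the filters reproduce their inputs, that $\hat\theta^1$ tracks $F(u)$, and
that $u$ tracks the equilibrium of the game with price $\lambda$. The distance
from $\lambda$ to $\Lambda$ then decreases until it is small, so $\lambda$ does
stay bounded. We start with two lemmas.

\begin{lem}[Projection]\label{lem:proj}
Let $C$ be closed and convex, and let $z\in C$. If $v=\proj_C(x+y)-x$, then
$v^\top(x-z)\le y^\top(x-z)+\frac14\n y^2$. If $x\in C$ and $v=\Pi_C(x,y)$, the
same holds without the last term.
\end{lem}
\begin{proof}
In the first case, $(v-y)^\top(x+v-z)\le0$ and $(y-v)^\top v\le\frac14\n y^2$.
In the second, $y-v$ is normal to $C$ at $x$.
\end{proof}

Let $\xi\coloneqq a\col(\sin\vartheta_1,\dots,\sin\vartheta_m)$, where the
phases $\vartheta_j$ are independent and uniform on the circle. Weyl's theorem
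\cite{Weyl} states that, for rationally independent frequencies, the average of
a continuous function of $d(t)$ over an interval of length $\Delta$ tends to
its expectation at $\xi$ as $k\Delta\to\infty$, uniformly in the position of
the interval. (Integrate trigonometric monomials in the phases, then
approximate uniformly.)

\begin{lem}[Averaging]\label{lem:avg}
Fix $a,M>0$, a compact set $Z$, and a continuous $Q:Z\times[-a,a]^m\to\R$ with
$\E\,Q(z,\xi)=0$ for all $z\in Z$. Then, for $\nu>0$,
\[
\int_s^t\nu e^{-\nu(t-\tau)}Q(z(\tau),d(\tau))\,d\tau\to0
\qquad\text{as }\nu/k\to0,
\]
uniformly in $s\le t$ and in the $M\nu$-Lipschitz curves $z:[s,t]\to Z$.
\end{lem}
\begin{proof}
Cut $[s,t]$ into intervals of length $\Delta=(\nu k)^{-1/2}$, so that
$\nu\Delta\to0$ and $k\Delta\to\infty$. The shorter remainder contributes
$O(\nu\Delta)$. On each interval, freeze $z$ and the weight
$\nu e^{-\nu(t-\tau)}$ at the left endpoint. The total error tends to zero,
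because $z$ moves by at most $M\nu\Delta$, the weight changes by a factor of at
most $e^{\nu\Delta}$, and its integral is at most one. The average of each
frozen $Q(z,d(\cdot))$ tends to zero by Weyl's theorem. This is uniform in $z$,
since $\{Q(z,\cdot)\}_{z\in Z}$ is compact in the supremum norm.
\end{proof}

\noindent\emph{Setup:}
Let $\chi_i\coloneqq\hat l_i+\hat\eta_i-c_i^\top\hat\theta_i$. By
\eqref{eq:est},
\begin{equation}\label{eq:chi}
\dot\chi_i=K_i(y_i-\chi_i),\qquad e_i-\hat\eta_i=y_i-\chi_i-c_i^\top\hat\theta_i.
\end{equation}
With $\chi_i$ in place of $\hat l_i$, the closed loop is a projected dynamical
system with a locally Lipschitz field, so it has unique local solutions
\cite[Ch.~2]{NZ}. The signals $u,\dot u,y_i,\hat\theta_i$ lie in fixed compact
sets. Hence the stable filter states $c_i,\chi_i,\hat\eta_i,\Sigma_i$ are
bounded, uniformly in $\gamma_0$ and over $\mathcal K$. Also,
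$\Sigma_i(t)\succeq e^{-\rho_it}\Sigma_i(0)$, and $\lambda$ grows at most
linearly. Solutions therefore exist for all $t\ge0$.

Fix $R>\varepsilon$ with $R>\max_{\mathcal K}\dist(\lambda(0),\Lambda)$, and
let $T\le\infty$ be the first time at which $\dist(\lambda,\Lambda)=R$. We work
on $[0,T)$, with $a,\delta\le1$ and $\gamma_0\le\gamma^2$, and we use three
conventions.
\begin{itemize}
\item Constants in $O(\cdot)$ depend on no tunable parameter, nor on the
solution.
\item A term $o(1)$ is bounded in norm by a function of $(a,\delta)$ that tends
to zero as $\delta\to0$, for fixed $a$.
\item \emph{Eventually} means on $[t_0,T)$, where $t_0$ may depend on $a$ and
on the parameters in \eqref{eq:delta}, but not on $\gamma_0$ or on the
solution.
\end{itemize}
Besides boundedness, our estimates use only one property of the measurements:
\begin{equation}\label{eq:meas}
y_i-J_i(u)=O(\epsilon)\quad\text{eventually.}
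\end{equation}
It is trivial for static agents.

Each tracking error below satisfies $\dot\zeta=\nu(v-\zeta)$, or the
corresponding scalar inequality. Then
\begin{equation}\label{eq:voc}
\zeta(t)=e^{-\nu(t-s)}\zeta(s)+\int_s^t\nu e^{-\nu(t-\tau)}v(\tau)\,d\tau,
\end{equation}
with $\le$ in the second case. The rate $\nu$ and the bound on $\zeta(s)$ never
depend on $\gamma_0$. So the first term is eventually $o(1)$, and an eventual
bound on $v$ passes to $\zeta$.

\medskip\noindent\emph{Filter terms:}
Define
\[
g\coloneqq\hat\theta^1+A^\top\lambda,\qquad
p(u,d)\coloneqq\proj_\Omega(u+d)-u,\qquad\psi_i\coloneqq\col(1,p_i).
\]
Since $g=O(1)$, we have $\dot u=p+O(\gamma)$. The signals $\psi_i$ and
$\nabla J_i(u)^\top p$ are $O(k)$-Lipschitz in time. Put
$w_i\coloneqq K_i(J_i(u)-\chi_i)$. By \eqref{eq:est} and \eqref{eq:chi},
\[
\tfrac d{dt}(K_ic_i)=K_i\big(\col(1,\dot u_i)-K_ic_i\big),\qquad
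\dot w_i=K_i\big(\nabla J_i^\top\dot u-K_i(y_i-J_i)-w_i\big).
\]
Recall that $\gamma,\,k/K_i,\,\epsilon K_i\le\delta$. By \eqref{eq:meas}, both
errors $K_ic_i-\psi_i$ and $w_i-\nabla J_i^\top p$ thus eventually satisfy
$\dot\zeta=K_i(O(\delta)-\zeta)$. By \eqref{eq:voc} and \eqref{eq:chi},
eventually
\begin{equation}\label{eq:filters}
K_ic_i=\psi_i+o(1),\qquad
K_i(e_i-\hat\eta_i)=\nabla J_i^\top p-\psi_i^\top\hat\theta_i+o(1).
\end{equation}

\medskip\noindent\emph{Parameter estimation term:}
Inside expectations, $p$ and $\psi_i$ are evaluated at $(u,\xi)$. Define the
Lipschitz functions
\[
G_i(u)\coloneqq\E\,\psi_i\psi_i^\top,\qquad
\bar\theta_i(u)\coloneqq\theta_i(u,\E\,p)\in\Theta_i.
\]
The support of $p_i$ contains $(\Omega_i-u_i)\cap[-a,a]^{m_i}$, which has
interior points. No non-zero affine function vanishes on this set, so
$G_i(u)\succ0$. By compactness, $G_i^{-1}$ is bounded on $\Omega$ for fixed
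$a$. Next, the residual
\[
\nabla J_i^\top p-\psi_i^\top\bar\theta_i
=\nabla_{u_{-i}}J_i^\top(p_{-i}-\E\,p_{-i})
\]
has mean zero and depends on $\xi_{-i}$ only, whereas $\psi_i$ depends on
$\xi_i$ only. By independence,
\begin{equation}\label{eq:H}
H_i(u,\hat\theta_i,\xi)\coloneqq
G_i^{-1}\psi_i\big(\nabla J_i^\top p-\psi_i^\top\hat\theta_i\big)
\quad\text{satisfies}\quad\E\,H_i=\bar\theta_i-\hat\theta_i.
\end{equation}
This independence is what Proposition~\ref{prop:counter} lacks.

Let $S_i\coloneqq\rho_iK_i^2\Sigma_i$, so that
\begin{equation}\label{eq:S}
\dot S_i=\rho_i\big(K_i^2c_ic_i^\top+\sigma_iK_i^2I-S_i\big).
\end{equation}
We have $\frac d{dt}G_i(u)=O(1)$ and
$\sigma_iK_i^2,\,1/\rho_i,\,\rho_i/k\le\delta$. By \eqref{eq:filters}, the
error $S_i-G_i(u)$ eventually satisfies
$\dot\zeta=\rho_i(\psi_i\psi_i^\top-G_i+o(1)-\zeta)$. By \eqref{eq:voc} and
Lemma~\ref{lem:avg}, applied entrywise with $z=u$, we get $S_i=G_i(u)+o(1)$
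eventually. From then on, the last equation in \eqref{eq:est} reads
\[
\dot{\hat\theta}_i=\Pi_{\Theta_i}\big(\hat\theta_i,\
\rho_i(H_i(u,\hat\theta_i,d)+o(1))\big).
\]
In particular, $z=(u,\hat\theta_i)$ is $M\rho_i$-Lipschitz, where $M$ depends
on $a$ but on no other parameter. For
$V_\theta\coloneqq\n{\hat\theta_i-\bar\theta_i(u)}^2$, Lemma~\ref{lem:proj} and
$\frac d{dt}\bar\theta_i(u)=O(1)$ give
\[
\dot V_\theta\le2\rho_i\big(Q(z,d)+o(1)-V_\theta\big),\qquad
Q\coloneqq(\hat\theta_i-\bar\theta_i)^\top H_i+\n{\hat\theta_i-\bar\theta_i}^2.
\]
By \eqref{eq:H}, $\E\,Q=0$. Hence \eqref{eq:voc} and Lemma~\ref{lem:avg} give
$V_\theta=o(1)$ eventually. The second block of $\bar\theta_i$ is
$\nabla_{u_i}J_i(u)$, so eventually
\begin{equation}\label{eq:g}
g=F(u)+A^\top\lambda+o(1).
\end{equation}

\medskip\noindent\emph{Primal term:}
For $\lambda\in\R^q$, let $U(\lambda)\in\Omega$ be the unique solution $u$ of
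the variational inequality in \eqref{eq:kkt}. Then $U=u^*$ on $\Lambda$, and
strong monotonicity gives
\begin{align}
(F(u)+A^\top\lambda)^\top(u-U(\lambda))&\ge\mu\n{u-U(\lambda)}^2
\qquad\forall u\in\Omega,\label{eq:U1}\\
(\lambda-\lambda')^\top A\big(U(\lambda)-U(\lambda')\big)
&\le-\mu\n{U(\lambda)-U(\lambda')}^2.\label{eq:U2}
\end{align}
In particular, $U$ is $(\n A/\mu)$-Lipschitz.

Let $D=O(a)$ be the zero-mean primitive of $d$, and let $\bar u\coloneqq u-D$.
In this variable, the perturbation only shifts the constraint set in
\eqref{eq:primal}:
\[
\dot{\bar u}=\proj_{\Omega-d-D}(\bar u-\gamma g)-\bar u.
\]
Let $\Omega$ contain the ball of radius $r$ around $u^{\rm s}$. Put
$\varsigma\coloneqq\sup_t\n{d+D}/r=O(a)$, which is at most one for small $a$.
By convexity,
$u^\circ\coloneqq(1-\varsigma)U(\lambda)+\varsigma u^{\rm s}$ lies in
$\Omega-d-D$ at all times. Moreover,
\[
\bar u-u^\circ=u-U(\lambda)+O(a).
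\]
By \eqref{eq:dual} and \eqref{eq:inv}, $\dot\lambda=O(\gamma_0+e^{-t})$, so
eventually $\dot u^\circ=O(\gamma^2)$. For $V_u\coloneqq\n{\bar u-u^\circ}^2$,
Lemma~\ref{lem:proj}, \eqref{eq:g} and \eqref{eq:U1} eventually give
\[
\dot V_u\le-2\gamma g^\top(\bar u-u^\circ)+O(\gamma^2)
\le2\gamma\mu\big(O(a)+o(1)-V_u\big).
\]
By \eqref{eq:voc}, eventually
\begin{equation}\label{eq:track}
u=U(\lambda)+O(\sqrt a)+o(1).
\end{equation}

\medskip\noindent\emph{Dual term:}
Let $\lambda^*\coloneqq\proj_\Lambda(\lambda)$ and
$\varphi(\lambda)\coloneqq(AU(\lambda)-b)^\top(\lambda-\lambda^*)$. By
\eqref{eq:U2} and \eqref{eq:kkt},
\[
\varphi(\lambda)\le-\mu\n{U(\lambda)-u^*}^2+\lambda^\top(Au^*-b).
\]
For $\lambda\ge0$, both terms are non-positive, and they vanish together only
if $\lambda\in\Lambda$. Put $\varepsilon'\coloneqq\varepsilon/(2+2\n A/\mu)$.
By continuity and compactness, there is $\beta>0$, independent of all tunable
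parameters, such that
\begin{equation}\label{eq:beta}
\varphi(\lambda)\le-2\beta\quad\text{whenever}\quad
\varepsilon'\le\dist(\lambda,\Lambda)\le R\ \text{ and }\
\dist(\lambda,\R^q_{\ge0})\le\beta.
\end{equation}
The last condition holds eventually, by \eqref{eq:inv}.

The function $V_\lambda\coloneqq\frac12\dist(\lambda,\Lambda)^2$ has gradient
$\lambda-\lambda^*$. By Lemma~\ref{lem:proj}, on all of $[0,T)$,
\begin{equation}\label{eq:Vl}
\dot V_\lambda\le\gamma_0(Au-b+2A\dot u)^\top(\lambda-\lambda^*)+O(\gamma_0^2)
=O(\gamma_0).
\end{equation}
Since $\n{\dot u}\le\n d+\gamma\n g$, the estimate \eqref{eq:track} eventually
sharpens this to
\[
\dot V_\lambda\le\gamma_0\big(\varphi(\lambda)+O(\sqrt a)+o(1)\big).
\]

Take $a$, and then $\delta$, so small that the error $O(\sqrt a)+o(1)$ is at
most $\beta$ here and at most $\varepsilon/2$ in \eqref{eq:track}. Fixing the
parameters in \eqref{eq:delta} fixes a time $t_0$ for all the eventual
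statements above. Finally, take $\gamma_0$ so small that \eqref{eq:Vl} keeps
$V_\lambda$ below $R^2/2$ up to time $t_0$. Then $T>t_0$.

On $[t_0,T)$, \eqref{eq:beta} gives $\dot V_\lambda\le-\gamma_0\beta$ whenever
$\dist(\lambda,\Lambda)\ge\varepsilon'$. Hence $T=\infty$, and
$\dist(\lambda,\Lambda)\le\varepsilon'\le\varepsilon$ for all
$t\ge t_0+R^2/(2\gamma_0\beta)$. For these $t$,
\[
\n{u-u^*}\le\n{u-U(\lambda)}+\n{U(\lambda)-U(\lambda^*)}
\le\tfrac\varepsilon2+\tfrac{\n A}\mu\varepsilon'\le\varepsilon.
\]

\medskip\noindent\emph{Persistence of excitation:}
For $t\ge t_0$, integration of \eqref{eq:S} gives
$K_i^2\int_t^{t+1}c_ic_i^\top d\tau=\int_t^{t+1}G_i(u)\,d\tau+o(1)$. For small
$\delta$, this is uniformly positive definite. Thus \eqref{eq:pe} holds with
$T_i=t_0+1$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:C}

The state $x$ stays in a compact set, so the outputs are bounded. It remains to
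bound $z_i=x_i-\pi_i(u_i)$ and to check \eqref{eq:meas}. By \eqref{eq:inv},
$\dot u_i$ and $\frac d{dt}\pi_i(u_i)$ are $O(1)$. By
Assumption~\ref{as:plant}, both partial derivatives of $V_i$ are $O(\n{z_i})$.
Young's inequality then gives
\[
\dot V_i\le-\frac{\kappa_i}\epsilon\n{z_i}^2+O(\n{z_i})
\le-\frac{\kappa_i}{2\overline\alpha_i\epsilon}V_i+O(\epsilon).
\]
Hence $V_i=O(\epsilon^2)$, and so $x-\pi(u)=O(\epsilon)$, for all $t\ge1$.
Since $\epsilon\le\delta$, we get $\n{x-\pi(u)}\le\varepsilon$ for small
$\delta$. Since $h_i$ is locally Lipschitz, we also get
$y_i-J_i(u)=h_i(x)-h_i(\pi(u))=O(\epsilon)$. This is \eqref{eq:meas}, and
Appendix~\ref{app:B} applies without change.\hfill$\blacksquare$

\end{document}
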